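# Counterfactual Forecasting beyond VAR Dynamics: Minimax Rates and a Consistency Threshold for Gaussian Factor Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb, Dwivedi and Basu forecast counterfactual outcomes in an $N\times T$ panel with missing entries. For VAR(1) latent factors their squared error is of order $N^{-1}+T^{-1}$, and they point to Wold's theorem as a route to general stationary factors. We study how far this extension can go. We take a fixed horizon, a fixed number of Gaussian factors, Gaussian noise, bounded i.i.d. loadings and entries missing completely at random. The Wold coefficients range over an ellipsoid $\sum_{l\ge1}\|\Psi_l\|_F^2/w_l\le K$ with regular weights.

We prove that the forecast estimand is uniformly consistently estimable at every radius $K$ if and only if $\sum_l l^{-3/2}\log(1/w_l)=\infty$. Thus $w_l=e^{-\sqrt l}$ suffices and $w_l=e^{-l^{0.49}}$ does not. If the series diverges and $K$ avoids a discrete set, the minimax squared error is of order $N^{-1/\max\{1,2k\}}+T^{-1}$, up to logarithms in the second term. Here $k$ is the highest order of a unit-circle zero that the ellipsoid permits. If the series converges and $K$ is large, the minimax error stays bounded away from zero, even over the stable finite-order autoregressions in the ellipsoid. In that case a single known process can also force an arbitrarily slow rate.

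## 1 Introduction

A decision about a future intervention requires potential outcomes at dates beyond the observed panel. Factor models make such forecasts possible: the cross-section reveals a few common factors, and their dynamics carry the information forward. The accuracy of the forecast then depends on what is assumed about those dynamics.

Formally, the potential outcome of unit $j\in[N]$ at time $t\in[T]$ in a fixed treatment arm is
$$Y_{j,t}=\Lambda_j^\top F_t+\varepsilon_{j,t},\tag{1}$$
where $\Lambda_j,F_t\in\mathbb R^r$. It is observed when the indicator $W_{j,t}$ equals one. For a target unit $i$ and horizon $h$, Deb, Dwivedi and Basu (2025) study the estimand
$$\theta=\Lambda_i^\top\,\mathbb E[F_{T+h}\mid F_t,\ t\le T].\tag{2}$$
Their method, FOCUS, has error $O_{\mathbb P}(\min\{N,T\}^{-1/2})$ when $F_t$ is a stable VAR(1). They treat that model as an illustration, cite Wold's theorem for approximation by finite-order autoregressions, and construct the estimand for VARMA factors. This raises the question of which dynamics allow their rate, or any rate.

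The difficulty is that $N$ units reveal each $F_t$ only up to noise of variance about $1/N$. A VAR(1) forecast uses one factor value and inherits this error. A general forecast uses all past shocks, and frequencies at which the spectral density is below $1/N$ hide part of those shocks. We measure this loss and find when it vanishes uniformly.

### 1.1 Related works

Stock and Watson (2002) and Bai and Ng (2006) show that estimated factors can replace the true ones in forecasts that use finitely many lags. Deb et al. (2025), the closest work, treat missing entries by building on Xiong and Pelger (2023). Shen (2026) forecasts for units that have never been treated, assuming factors of low Hankel rank. Recent panel lower bounds (Bordino et al., 2026; Liu, 2026) concern quantities inside the sample period. Gersing (2024) shows that an infinite cross-section can recover common shocks despite zeros on the unit circle. Our results quantify such recovery in model (1) at finite $N$.

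For a directly observed series, Goldenshluger and Zeevi (2001) bound the error of long autoregressions when the spectrum is bounded away from zero. Spectral factorization is well behaved for smooth positive spectra (Boche and Pohl, 2005), but in general its continuity requires control of the logarithm of the spectrum (Ephremidze et al., 2016). The formula for predicting a known process from a noisy past is classical; see Lapidoth (2005).

The series $\sum l^{-3/2}\log(1/w_l)$ comes from Carleson's (1952) boundary uniqueness theorem for analytic functions, and Thm. 4.3(a) is a version of that theorem. To our knowledge, its role as a threshold for forecasting and the minimax rates below are new.

### 1.2 Our contributions

We work in the Gaussian model of Sec. 2, with fixed $r$ and $h$.

1. For Wold coefficients with stretched exponential decay, a single spectral integral determines the one-step risk, up to constants and nearly parametric terms. The estimator that attains it knows neither the dynamics nor the loadings (Thm. 4.1).
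2. Over an ellipsoid with regular weights that permits unit-circle zeros of maximal order $k<\infty$, the exponent of $N$ is $1/\max\{1,2k\}$. The matching lower bound excludes the radii at which $k$ jumps, unless $r=h=1$. For one factor we compute $k$ explicitly (Thm. 4.2).
3. We characterize the regular weights that give uniform consistency at every radius. For the remaining weights and large radii, we construct processes on which every estimator converges arbitrarily slowly (Thm. 4.3).

These results do not contradict the VAR(1) theorems of Deb et al. In fact, Lem. B.2 shows that their rate is optimal in that model.

**Organization.** Sec. 2 gives the model, Sec. 3 the estimator, and Sec. 4 the results and examples. Proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. The symbol $\int_{\mathbb T}$ denotes the average over the unit circle. Positive constants $c,C$ may depend on the fixed model parameters and on the class of dynamics, but never on $N$ or $T$.

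## 2 Problem set-up

### 2.1 Modeling with general stationary factors

Let $\Psi=(\Psi_l)_{l\ge0}$ be real $r\times r$ matrices with $\Psi_0=I$ and $\sum_l\|\Psi_l\|<\infty$. For i.i.d. $\eta_t\sim\mathcal N(0,I_r)$, put
$$F_t=\sum_{l\ge0}\Psi_l\eta_{t-l},\qquad \Psi(z)=\sum_{l\ge0}\Psi_lz^l,\qquad f_\Psi=\Psi\Psi^*\ \text{ on }\mathbb T.$$

**Assumption 1 (Wold representation).** We have $\eta_t=F_t-\mathbb E[F_t\mid F_s,\ s<t]$. We then call $\Psi$ a *Wold sequence*.

Unit innovation covariance fixes the scale of the factors. We use the Szegő formula (Wiener and Masani, 1957): a stationary Gaussian process with spectral density $f$ has one-step error covariance $\Omega$ satisfying
$$\log\det\Omega=\int_{\mathbb T}\log\det f.\tag{3}$$
The one-step error of $F_t$ is $\eta_t$ plus an independent term. Hence $\Psi$ is Wold exactly when $\int_{\mathbb T}\log\det f_\Psi=0$.

**Assumption 2 (Loadings and noise).** The $\Lambda_j$ are i.i.d., with $\|\Lambda_j\|\le\bar\lambda$ and $\Sigma_\Lambda=\mathbb E\Lambda_j\Lambda_j^\top\succ0$. The $\varepsilon_{j,t}$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The arrays $\Lambda,\eta,\varepsilon$ are independent.

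**Assumption 3 (Observation pattern).** The $W_{j,t}$ are i.i.d. Bernoulli$(p)$ for a fixed $p\in(0,1]$, independently of everything else.

### 2.2 Forecast estimand and risk

Under Assum. 1, the estimand (2) is
$$\theta=\Lambda_i^\top M_h,\qquad M_h=\sum_{l\ge0}\Psi_{l+h}\eta_{T-l}.$$

Fix weights $w_l=e^{-g_l}$ with $0\le g_1\le g_2\le\cdots$. For $K>0$, define
$$\mathcal E_K=\Big\{\Psi:\ \sum_{l\ge1}\|\Psi_l\|_F^2/w_l\le K\Big\}.$$
Let $\mathcal W_K$ be the set of Wold sequences in $\mathcal E_K$. The minimax risk is
$$R_{N,T}(K)=\inf_{\hat\theta}\ \sup_{\Psi\in\mathcal W_K}\mathbb E(\hat\theta-\theta)^2.$$

The weights are *regular* if $g_1>0$, the increments $g_{l+1}-g_l$ are bounded, and $g_l/l^\alpha$ is nondecreasing for some $\alpha\in(0,1]$. Geometric and stretched exponential weights are regular.

## 3 Forecast method

The estimator is designed for sequences satisfying
$$\|\Psi_l\|\le C_0\exp(-c_0l^\alpha),\qquad \alpha\in(0,1].\tag{4}$$
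It combines cross-sectional projections in the style of Fan and Liao (2022) with exponential weights. The final averaging step is the progressive mixture device, which Han, Jiang and Wu (2024) use for stationary processes.

Let $C_1$ and $N_0$ be large constants. If $T>N^2$, keep only the last $N^2$ periods and relabel them. Set
$$m=\lceil C_1(\log N)^{1/\alpha}\rceil,\quad \tau=C_1\sqrt{\log N},\quad L=\lfloor T/4\rfloor,\quad n=\lfloor T/(4h)\rfloor.$$
If $N<N_0$ or $T<16hm$, return zero. Otherwise proceed as follows, writing $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$.

1. **Forming factor proxies.** Let $Z_{j,t}=W_{j,t}Y_{j,t}/p$, and define
$$U_t=\frac1N\sum_{j=1}^N Z_{j,1:m}\,Z_{j,t}\in\mathbb R^m.$$

2. **Listing candidate forecasts.** A candidate $\gamma=(\Phi,D,\lambda)$ consists of a sequence $\Phi=(I,\Phi_1,\dots,\Phi_m,0,\dots)$, an $r\times m$ matrix $D$ and a vector $\lambda\in\mathbb R^r$. All free entries lie in the grid $N^{-6}\mathbb Z\cap[-N,N]$. Let $F^\Phi$ and $M_h^\Phi$ be generated by $\Phi$, and let $X^\Phi_t=F^\Phi_t+N^{-1/2}\xi_t$ for independent standard Gaussian vectors $\xi_t$. Define deterministic matrices $\Pi_l=\Pi_l(\Phi)$ by
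$$\mathbb E[M_h^\Phi\mid X^\Phi_T,\dots,X^\Phi_{T-L+1}]=\sum_{l<L}\Pi_lX^\Phi_{T-l}.$$
The candidate's forecast at date $t$ is $y_t^\gamma=\big[\lambda^\top\sum_{l<L}\Pi_lDU_{t-l}\big]_\tau$.

3. **Averaging.** For $0\le b<n$, let $\pi_b$ be the probability vector
$$\pi_b(\gamma)\propto\exp\Big\{-\frac1{8\tau^2}\sum_{a=1}^b\big([Z_{i,T-ah+h}]_\tau-y^\gamma_{T-ah}\big)^2\Big\}.$$
Put $\hat y_b=\sum_\gamma\pi_b(\gamma)y_T^\gamma$ and return $\hat\theta=n^{-1}\sum_{b<n}\hat y_b$.

The number of candidates is quasi-polynomial in $N$. The purpose of the method is to show which rates are attainable.

## 4 Main results

Assum. 1 to 3 hold throughout, and $N,T\ge2$.

### 4.1 Forecast error bounds for a given process

Define
$$G_N(\Psi)=\int_{\mathbb T}\log\det(f_\Psi+N^{-1}I).$$
For a Wold sequence this equals $\int_{\mathbb T}\log\det(I+N^{-1}f_\Psi^{-1})$, which decreases to zero as $N\to\infty$.

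**Theorem 4.1 (Error bounds in terms of $G_N$).**

*(a) Let $h=1$. Every estimator, even one that knows $\Psi$ and the loadings, satisfies*
$$\mathbb E(\hat\theta-\theta)^2\ge c\,G_N(\Psi)-C/N,$$
*with constants that do not depend on $\Psi$.*

*(b) For each fixed $h$, uniformly over Wold sequences satisfying (4), the estimator of Sec. 3 satisfies*
$$\mathbb E(\hat\theta-\theta)^2\le C\Big\{G_N(\Psi)+\frac{(\log N)^{2+1/\alpha}}{T}\Big\}.$$

App. A contains the proof. It remains to understand how large $G_N$ can be over a class of processes.

### 4.2 Minimax rate

Let $k(K)\in\{0,1,\dots,\infty\}$ be the supremum of the orders of the zeros of $\det\Psi$ on $\mathbb T$, over all $\Psi\in\mathcal E_K$. It is zero when there are no such zeros, and it is nondecreasing in $K$.

**Theorem 4.2 (Minimax rate).** *Suppose the weights are regular and $k(K)<\infty$. Put $\beta=1/\max\{1,2k(K)\}$.*

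*(a) We have $R_{N,T}(K)\le C\{N^{-\beta}+(\log T)^{2+1/\alpha}/T\}$.*

*(b) If $k(K')=k(K)$ for some $K'<K$, or if $r=h=1$, then $R_{N,T}(K)\ge c\{N^{-\beta}+1/T\}$.*

*(c) Let $r=1$, and let $Q_0,Q_1,\dots$ be the orthonormal polynomials of the measure with mass $w_l$ at each integer $l\ge1$. Then, whether or not $k(K)$ is finite,*
$$k(K)=\sup\Big\{k\ge0:\ \sum_{a<k}Q_a(0)^2\le K\Big\}.$$

App. B contains the proof. Under the conditions of (b), with $N\asymp T$ and $k=k(K)\ge1$, the bounds match up to constants. The optimal root mean squared error is then $N^{-1/(4k)}$, compared with $N^{-1/2}$ for VAR(1) factors.

### 4.3 A threshold for consistency

**Theorem 4.3 (Consistency threshold).**

*(a) Suppose the weights are regular and*
$$\sum_{l\ge1}l^{-3/2}\log(1/w_l)=\infty.\tag{5}$$
*Then $k(K)<\infty$ for every $K$, so Thm. 4.2 gives a polynomial rate.*

*(b) Suppose the series in (5) converges; regularity is not needed. There are $K_0,c>0$ such that the following hold for every $K\ge K_0$.*

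- *(i) $R_{N,T}(K)\ge c$ for all $N,T$. This remains true when the supremum is restricted to the stable finite-order VARs in $\mathcal W_K$, with no bound on the order.*
- *(ii) For every sequence $a_N\to0$, there is one $\Psi\in\mathcal W_K$ under which every estimator has $\mathbb E(\hat\theta-\theta)^2\ge a_N$, for all large $N$ and all $T$. The estimator may know $\Psi$ and the loadings.*

*Consequently, for regular weights, $R_{N,T}(K)\to0$ for every $K$ as $N,T\to\infty$ if and only if (5) holds.*

App. C contains the proof. The processes in (b) have very narrow and very deep spectral troughs. Such a trough makes a fixed contribution to the integral (3), and thus to the estimand, although the noise conceals it. Condition (5) rules these troughs out.

**Remark 4.1 (A moment problem).** At a point $x$ that is not an atom, $\sum_aQ_a(x)^2=\infty$ exactly when the measure is determined by its moments (Akhiezer, 1965, Ch. 2). Combine this with Thms. 4.2 and 4.3. For regular weights, uniform consistency at every radius is equivalent to moment determinacy of the measure with masses $w_l$.

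**Remark 4.2 (Scope of the lower bounds).** The proofs allow any pattern for which $(W,\Lambda)$ is independent of $(\eta,\varepsilon)$, including a complete panel. In Thms. 4.2 and 4.3 they show that the squared error exceeds a constant multiple of the bound with probability bounded away from zero. Uniform $O_{\mathbb P}$ statements are therefore limited in the same way.

### 4.4 Examples

**Corollary 4.1 (Three families of dynamics).**

*(a) Geometric decay. If $r=1$ and $w_l=\kappa^{-l}$ with $\kappa>1$, then $k(K)=\lfloor\log(1+K)/\log\kappa\rfloor$.*

*(b) Stretched exponential decay. If $w_l=\exp(-al^\alpha)$ with $a>0$ and $\alpha\in(0,1]$, uniform consistency holds at every radius if and only if $\alpha\ge1/2$.*

*(c) VARMA(1,1) factors. Fix $0<a<1<b$. Consider*
$$F_t=AF_{t-1}+\eta_t+B\eta_{t-1},\qquad \|A\|\le a,\quad\|B\|\le b,\quad\rho(B)<1.$$
*The minimax risk over this class lies between $c\{N^{-1/(2r)}+1/T\}$ and $C\{N^{-1/(2r)}+(\log T)^3/T\}$.*

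App. D contains the proof. Part (c) concerns the model in App. E.1 of Deb et al. Adding one invertible moving average lag makes the exponent depend on the number of factors.

## 5 Discussion

Wold's theorem approximates each process by autoregressions, but it does not provide a forecasting rate from a noisy panel. Even under geometric decay, the exponent tends to zero as the radius grows. Beyond the threshold (5), large ellipsoids admit no uniform guarantee. A positive lower bound on the spectral density removes the problem: it gives $G_N\le C/N$, so under (4) the FOCUS rate returns up to logarithms.

Several questions remain open. Our bounds differ by logarithms in the $T$ term, and Thm. 4.2(b) omits the jump radii unless $r=h=1$. When (5) fails, we have not found the smallest radius at which consistency is lost. The upper bound also leaves open staggered adoption and polynomial-time computation.

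## References

- Akhiezer, N. I. (1965). *The Classical Moment Problem.* Oliver & Boyd.
- Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74.
- Boche, H. and Pohl, V. (2005). Spectral factorization, whitening- and estimation filter. arXiv:cs/0508018.
- Bordino, A., Berrett, T. B. and Klopp, O. (2026). Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Carleson, L. (1952). Sets of uniqueness for functions regular in the unit circle. *Acta Math.* 87.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.
- Deb, N., Dwivedi, R. and Basu, S. (2025). Counterfactual forecasting for panel data. arXiv:2511.06189.
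- Ephremidze, L., Shargorodsky, E. and Spitkovsky, I. (2016). Quantitative results on continuity of the spectral factorization mapping in the scalar case. arXiv:1603.01101.
- Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Amer. Statist. Assoc.* 117.
- Gersing, P. (2024). On the existence of one-sided representations for the generalised dynamic factor model. arXiv:2410.18159.
- Goldenshluger, A. and Zeevi, A. (2001). Nonasymptotic bounds for autoregressive time series modeling. *Ann. Statist.* 29.
- Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT.*
- Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I.* Springer.
- Lapidoth, A. (2005). On the asymptotic capacity of stationary Gaussian fading channels. *IEEE Trans. Inform. Theory* 51.
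- Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.
- Robinson, E. A. (1962). *Random Wavelets and Cybernetic Systems.* Griffin.
- Shen, D. (2026). From control to treatment: Causal forecasting beyond the observed panel. arXiv:2606.18512.
- Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. *J. Amer. Statist. Assoc.* 97.
- Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98.
- Xiong, R. and Pelger, M. (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *J. Econometrics* 233.

# Appendix

**Additional notation.** Put $\epsilon=\epsilon_N=\sigma^2/(N\bar\lambda^2)$ and $X_t=F_t+\sqrt\epsilon\,\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. Define
$$V=\operatorname{Cov}(M_h\mid X_t,\ t\le T),\qquad \mathcal V_N=\operatorname{tr}V,\qquad \Psi^{[h]}(z)=\sum_{l\ge0}\Psi_{l+h}z^l.$$
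The matrix $V$ is deterministic, and $\mathcal V_N$ is nonincreasing in $N$. Let $J$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere.

## A Proof of Thm. 4.1: Error bounds in terms of $G_N$

The proof uses three lemmas, which are stated after it.

**Part (a).** By Lem. A.1(i) and (ii), the risk is at least $c\{\int_{\mathbb T}\log\det(I+\epsilon f_\Psi^{-1})-r\epsilon\}$. Apply $\log(1+ax)\ge\min\{a,1\}\log(1+x)$ to each eigenvalue, with $a=N\epsilon$.

**Part (b).** Since $f_\Psi$ is bounded, $G_N(\Psi)\ge c/N$. Terms of order $1/N$ can therefore be absorbed, which justifies discarding periods to make $T\le N^2$. When the estimator returns zero, its risk is bounded and the claimed bound is at least a constant. We treat the remaining case.

*Step 1: Reduction to the grid.* Truncate $\Psi$ at lag $m$ and round it to the grid. For large $C_1$ and $N_0$, the resulting $\Phi$ satisfies $\sum_l\|\Psi_l-\Phi_l\|_F\le N^{-5}$. With $\theta'=\Lambda_i^\top M_h^\Phi$, this gives
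$$\mathbb E(\theta-\theta')^2\le CN^{-10},\qquad |G_N(\Phi)-G_N(\Psi)|\le rN\sup_{\mathbb T}\|f_\Phi-f_\Psi\|\le CN^{-4}.$$

Given $(\eta,\Lambda,W)$, the outcomes under $\Psi$ and $\Phi$ are Gaussian with the same covariance. The joint laws of $(\eta,\Lambda,W,Y)$ thus have Kullback–Leibler divergence at most $CNT\cdot N^{-10}\le CN^{-7}$. Also $\mathbb E(\hat\theta-\theta')^4\le C\tau^4$ under both laws. By the Pinsker and Cauchy–Schwarz inequalities, changing the law changes $\mathbb E(\hat\theta-\theta')^2$ by at most $C\tau^2N^{-7/4}$.

We may therefore assume that $F=F^\Phi$ and $M_h=M_h^\Phi$, and bound $\mathbb E(\hat\theta-\theta')^2$. We will not need $\Phi$ to be Wold.

*Step 2: Aggregation.* Extend the model to time $T+h$. Let $\mathcal H_t$ be generated by $\Lambda$ and by $(\eta,\varepsilon,W)$ up to time $t$. Conditionally on $\mathcal H_m$, the sequence $(U_t,Z_{i,t})_{t>2m}$ is stationary. Steps 2 and 3 of the method use this sequence only at dates after $T/2>2m$.

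We use the following bound (Cesa-Bianchi and Lugosi, 2006, Sec. 3.3). If outcomes and $S$ candidate forecasts lie in $[-\tau,\tau]$, exponential weighting at rate $1/(8\tau^2)$ has cumulative squared loss within $8\tau^2\log S$ of that of every candidate. Here $\log S\le Cm\log N$.

Apply this at dates $t=T-(n-1)h,\dots,T-h,T$, with outcomes $[Z_{i,t+h}]_\tau$. The forecast and outcome in round $b+1$ are a time shift of $(\hat y_b,[Z_{i,T+h}]_\tau)$. Conditional stationarity and Jensen's inequality give, for every $\mathcal H_m$-measurable candidate $\gamma$,
$$\mathbb E([Z_{i,T+h}]_\tau-\hat\theta)^2\le\mathbb E([Z_{i,T+h}]_\tau-y_T^\gamma)^2+C\tau^2m\log N/T.$$
Put $\bar\theta=\mathbb E\big[[Z_{i,T+h}]_\tau\mid\mathcal H_T\big]$. Subtracting the mean conditional variance from both sides yields
$$\mathbb E(\hat\theta-\bar\theta)^2\le\mathbb E(y_T^\gamma-\bar\theta)^2+C(\log N)^{2+1/\alpha}/T.\tag{6}$$
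The variable $Z_{i,T+h}$ is sub-Gaussian, and its conditional mean given $\mathcal H_T$ is $\theta'$. Hence $\mathbb E(\bar\theta-\theta')^2\le C/N$ for large $C_1$.

*Step 3: A good candidate.* With $\Pi_l=\Pi_l(\Phi)$, define
$$\Delta=\mathbb E\Big\|\sum_{l<L}\Pi_lX^\Phi_{T-l}-M_h\Big\|^2=\mathbb E\Big\|\sum_{l<L}\Pi_lF_{T-l}-M_h\Big\|^2+\frac1N\sum_{l<L}\|\Pi_l\|_F^2.\tag{7}$$
On the event of Lem. A.2, we have $D^*U_t=F_t+e_t$, where
$$e_t=\frac1N\sum_ja_j(Z_{j,t}-\Lambda_j^\top F_t).$$
Given $\mathcal H_m$ and all of $\eta$, the summands are centered and independent over $j$ and $t>m$. The conditional mean of $\|e_t\|^2$ is at most $C(1+\|F_t\|^2)/N$. Moreover, the variables in (7) are independent of $\mathcal H_m$. On that event, therefore,
$$\mathbb E\Big[\Big\|\sum_{l<L}\Pi_lD^*U_{T-l}-M_h\Big\|^2\ \Big|\ \mathcal H_m\Big]\le C\Delta.$$

Let $\gamma$ be $(\Phi,D^*,\Lambda_i)$ rounded to the grid. Since $\Delta\le\mathbb E\|M_h\|^2\le C$, (7) gives $\sum_l\|\Pi_l\|\le C\sqrt{NL}\le CN^{3/2}$. Also $\mathbb E\|U_t\|^2\le Cm$. Rounding thus changes the forecast by at most $CmN^{-9/2}$ in $L^2$.

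Clipping cannot increase the distance to $\bar\theta\in[-\tau,\tau]$. Off the event of Lem. A.2, use any candidate, at a cost of $C\tau^2N^{-2}$. We obtain $\mathbb E(y^\gamma_T-\bar\theta)^2\le C(\Delta+1/N)$. Lem. A.3 and (6) finish the proof. $\square$

**Lemma A.1 (What the panel cannot reveal).** *Let $\Psi$ be Wold.*

*(i) Every estimator satisfies $\mathbb P\{(\hat\theta-\theta)^2\ge c\mathcal V_N\}\ge c$, where $c$ depends only on the law of the loadings.*

*(ii) If $h=1$, then $\mathcal V_N\ge\int_{\mathbb T}\log\det(f_\Psi+\epsilon I)-r\epsilon$.*

*(iii) For complex $|x|<1$ and nonzero $v\in\mathbb C^r$,*
$$\mathcal V_N\ge\frac{(1-|x|^2)\,\|\Psi^{[h]}(x)v\|^2}{\|v\|^2+\|\Psi(x)v\|^2/\epsilon}.$$

**Lemma A.2 (Projection weights).** *Let $F=F^\Phi$ as in Step 1. On an event in $\mathcal H_m$ of probability at least $1-CN^{-2}$, there is an $\mathcal H_m$-measurable matrix $D^*$ with $\|D^*\|\le C$ such that the vectors $a_j=D^*Z_{j,1:m}$ satisfy*
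$$N^{-1}\sum_ja_j\Lambda_j^\top=I,\qquad N^{-1}\sum_j\|a_j\|^2\le C.$$

**Lemma A.3 (Cost of a finite window).** *The error in (7) satisfies $\Delta\le C\{G_N(\Phi)+m\log N/T\}$.*

### A.1 Proof of Lem. A.1: What the panel cannot reveal

(i) The $N\times r$ loading matrix satisfies $\epsilon\Lambda\Lambda^\top\preceq\sigma^2I$. We can therefore realize the noise as
$$\varepsilon_{\cdot,t}=\sqrt\epsilon\,\Lambda\xi_t+(\sigma^2I-\epsilon\Lambda\Lambda^\top)^{1/2}\xi'_t,$$
with independent standard Gaussian $\xi'_t$. The data are then a function of $(\Lambda,W,\xi')$ and $(X_t)_{t\le T}$.

Given these variables, $\theta$ is Gaussian with variance $\Lambda_i^\top V\Lambda_i$. This variance has mean at least $\lambda_{\min}(\Sigma_\Lambda)\mathcal V_N$ and is at most $\bar\lambda^2\mathcal V_N$. It is thus at least $c\mathcal V_N$ with probability at least $c$. Finally, a Gaussian variable is at least one standard deviation from any given point with probability at least $0.3$.

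(ii) Since $X_{T+1}=M_1+\eta_{T+1}+\sqrt\epsilon\,\xi_{T+1}$, the one-step error covariance of $X$ is $\Omega=V+(1+\epsilon)I$. Apply (3) and $\log\det\Omega\le\operatorname{tr}(\Omega-I)$.

(iii) Define
$$\chi=\sum_{l\ge0}x^l\big\{v^\top\eta_{T-l}-\epsilon^{-1/2}(\Psi(x)v)^\top\xi_{T-l}\big\}.$$
For every $a\ge0$, we have $\mathbb E[X_{T-a}\chi]=x^a\Psi(x)v-x^a\Psi(x)v=0$. Also
$$\mathbb E[M_h\chi]=\Psi^{[h]}(x)v,\qquad \mathbb E|\chi|^2=\frac{\|v\|^2+\|\Psi(x)v\|^2/\epsilon}{1-|x|^2}.$$
Apply Cauchy–Schwarz to $\chi$ and $M_h-\mathbb E[M_h\mid X_t,\ t\le T]$. $\square$

### A.2 Proof of Lem. A.2: Projection weights

Let $\mathbf F$ have rows $F_1^\top,\dots,F_m^\top$, and put $S=\mathbf F^\top\mathbf F$. Since $f_\Phi$ is bounded, $\operatorname{tr}S$ is stochastically dominated by $C\chi^2_{rm}$.

For a unit vector $v$, the variable $v^\top F_t$ is Gaussian with variance one given the earlier shocks. The conditional mean of $\exp\{-\frac32(v^\top F_t)^2\}$ is thus at most $1/2$. Hence
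$$\mathbb P(v^\top Sv\le m/4)\le e^{3m/8}2^{-m}.$$
A net of constant size now gives $(m/8)I\preceq S\preceq CmI$ with probability at least $1-Ce^{-cm}\ge1-CN^{-2}$.

Condition on such an $\mathbf F$, and put $\tilde\Lambda_j=S^{-1}\mathbf F^\top Z_{j,1:m}$. The pairs $(\tilde\Lambda_j,\Lambda_j)$ are i.i.d., and the conditional mean of $\tilde\Lambda_j$ given $\Lambda_j$ is $\Lambda_j$. Further, $\|\tilde\Lambda_j\|\le C(1+\|\varepsilon_{j,1:m}\|/\sqrt m)$, so its eighth moment is bounded.

Let $H=N^{-1}\sum_j\tilde\Lambda_j\Lambda_j^\top$. The fourth-moment inequality for i.i.d. averages shows that, with probability at least $1-CN^{-2}$,
$$\|H-\Sigma_\Lambda\|\le\lambda_{\min}(\Sigma_\Lambda)/2,\qquad N^{-1}\sum_j\|\tilde\Lambda_j\|^2\le C.$$
Take $D^*=H^{-1}S^{-1}\mathbf F^\top$. $\square$

### A.3 Proof of Lem. A.3: Cost of a finite window

Put $q=L-m$, so $q\ge\max\{m,cT\}$. Let $\nu_t$ be the error in predicting $X_t^\Phi$ from its $q-1$ predecessors, and let $\Omega_q$ be its covariance. Since $\Phi_0=I$, we have $\operatorname{Cov}(\eta_t,\nu_t)=I$. Thus $\hat\eta_t=\Omega_q^{-1}\nu_t$ satisfies
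$$\mathbb E\|\hat\eta_t-\eta_t\|^2=\operatorname{tr}(I-\Omega_q^{-1})\le\log\det\Omega_q.$$
The predictor $\sum_l\Phi_{l+h}\hat\eta_{T-l}$ uses only the last $L$ observations. Since $\sum_l\|\Phi_l\|\le C$, we get $\Delta\le C\log\det\Omega_q$.

Let $\Gamma_q$ be the covariance of $q$ consecutive values of $X^\Phi$. Prediction errors decrease with the window, so
$$q\log\det\Omega_q\le\sum_{u=1}^q\log\det\Omega_u=\log\det\Gamma_q.$$
Take $b$ blocks of length $q$, each followed by a gap of length $m$. The blocks are independent. Given the blocks, the gaps have covariance at least $N^{-1}I$, because of their own noise. Hence
$$\log\det\Gamma_{b(q+m)}\ge b\log\det\Gamma_q-brm\log N.$$
Divide by $b$ and let $b\to\infty$. By (3), the left side tends to $(q+m)G_N(\Phi)$. Therefore $\log\det\Omega_q\le2G_N(\Phi)+rm\log N/q$. $\square$

## B Proof of Thm. 4.2: Minimax rate

Write $k=k(K)$. Regularity gives $\|\Psi_l\|\le\sqrt K\exp(-g_1l^\alpha/2)$ on $\mathcal E_K$ for $l\ge1$. Thus (4) holds, and $\mathcal E_K$ is compact in $C^a(\mathbb T)$ for every $a$.

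**Part (a).** Lem. B.1 gives $G_N\le CN^{-\beta}$ on $\mathcal W_K$. Apply Thm. 4.1(b) to $\min\{N,\lceil T^{1/\beta}\rceil\}$ units, including unit $i$.

**Part (b).** Since $g_l\le Cl$, the class contains the processes of Lem. B.2 for small $\phi_0$. This gives the bound $c(1/N+1/T)$. It remains to prove the bound $cN^{-1/(2k)}$ for $k\ge1$ and large $N$.

Choose $\Psi\in\mathcal E_{K'}$ whose determinant vanishes to order $k$ at some $\zeta\in\mathbb T$. We modify $\Psi$ in three steps. When $r=h=1$, neither perturbation below is needed and we take $K'=K$.

*Step 1: Making the kernel at $\zeta$ one-dimensional.* Put the Taylor series of $\Psi$ at $\zeta$ in Smith normal form $\Xi_1S\Xi_2$, over formal power series in $z-\zeta$. Here $S$ is diagonal and $\Xi_1,\Xi_2$ are invertible. All three can be taken real if $\zeta=\pm1$.

Hermite interpolation at $0,\zeta,\bar\zeta$ gives a real matrix polynomial $E$ with $E(0)=0$ and $E\equiv\Xi_1J\Xi_2$ modulo $(z-\zeta)^k$. For $\delta\ne0$, the matrix $S+\delta J$ has determinant $\det S$ and an $(r-1)$-minor equal to $\delta^{r-1}$. So $\Psi+\delta E$ has rank $r-1$ at $\zeta$, and its determinant still vanishes there to order at least $k$. For small $\delta$ it lies in $\mathcal E_{K''}$ for some $K''<K$. Rename it $\Psi$.

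*Step 2: Making it Wold.* This is the minimum-delay argument of Robinson (1962). The process $F$ generated by $\Psi$ is purely nondeterministic, with innovation covariance $\Omega\succeq I$. Let $\tilde\Psi$ be the Wold sequence of $\Omega^{-1/2}F$. For each $u\ge1$,
$$\sum_{l\ge u}\|\tilde\Psi_l\|_F^2=\mathbb E\big\|\Omega^{-1/2}\mathbb E[F_u\mid F_t,\,t\le0]\big\|^2\le\mathbb E\big\|\mathbb E[F_u\mid\eta_t,\,t\le0]\big\|^2=\sum_{l\ge u}\|\Psi_l\|_F^2.$$
Since $1/w_l$ is nondecreasing, summation by parts shows that the weighted norm does not increase. Moreover $f_{\tilde\Psi}=\Omega^{-1/2}f_\Psi\Omega^{-1/2}$, so the rank and the order of vanishing at $\zeta$ are preserved. Rename $\tilde\Psi$ as $\Psi$.

*Step 3: Choosing a test vector.* Let $v(z)$ be a column of the adjugate of $\Psi(z)$ with $v(\zeta)\ne0$. In the closed disc, $\Psi(z)v(z)=O(|z-\zeta|^k)$. Consequently
$$\Psi^{[h]}(\zeta)v(\zeta)=-\zeta^{-h}\sum_{l<h}\Psi_l\zeta^lv(\zeta).$$
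This vector is nonzero if $h=1$. If $h\ge2$ and it vanishes, multiply $\Psi$ by $1+\delta z^{h-1}$, which changes it to $-\delta\zeta^{-1}v(\zeta)$. For small $\delta\neq0$ the product is Wold. It also lies in $\mathcal E_K$, because $w_l/w_{l+h-1}$ is bounded.

Apply Lem. A.1(iii) with $x=(1-N^{-1/(2k)})\zeta$ and $v=v(x)$. The denominator is bounded, and the numerator is at least $cN^{-1/(2k)}$ for large $N$. Lem. A.1(i) gives the claim.

**Part (c).** Fix $k\ge1$. A scalar $\psi$ with $\psi_0=1$ vanishes to order at least $k$ at $\zeta$ if and only if
$$Q(0)=-\sum_{l\ge1}\psi_l\zeta^lQ(l)\quad\text{for every polynomial }Q\text{ of degree below }k.\tag{8}$$
Put $Q^*=\sum_{a<k}Q_a(0)Q_a$ and $K_k=\sum_{a<k}Q_a(0)^2$. Then $Q^*(0)=\sum_{l\ge1}w_lQ^*(l)^2=K_k$.

If $\psi\in\mathcal E_K$ satisfies (8), take $Q=Q^*$. Cauchy–Schwarz gives $K_k\le\sqrt{KK_k}$, so $K_k\le K$. Conversely, $\psi_l=-w_lQ^*(l)$ satisfies (8) at $\zeta=1$ and has $\sum_{l\ge1}\psi_l^2/w_l=K_k$. $\square$

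The proof used two lemmas.

**Lemma B.1 (Zeros of bounded order).** *Suppose a family of functions $\Psi$ is compact in $C^{k+1}(\mathbb T)$, and no determinant in the family has a zero of order above $k$ on $\mathbb T$. Then its Wold members satisfy $G_N(\Psi)\le CN^{-1/\max\{1,2k\}}$.*

**Lemma B.2 (VAR(1) lower bound).** *Fix $0<\phi_0<1/2$. Over the processes $F_t=\phi F_{t-1}+\eta_t$ with scalar $\phi\in[\phi_0,2\phi_0]$, the minimax risk is at least $c(1/N+1/T)$.*

### B.1 Proof of Lem. B.1: Zeros of bounded order

Let $d(\omega)=\det\Psi(e^{\mathrm i\omega})$. Since $\Psi$ is bounded, $\lambda_{\min}(f_\Psi)\ge c|d|^2$. Compactness gives $\max_{0\le a\le k}|d^{(a)}(\omega)|\ge c$ uniformly. This settles the case $k=0$.

For $k\ge1$, the derivatives up to order $k+1$ are uniformly bounded. We can thus cut the circle into boundedly many arcs, on each of which the real or imaginary part of some $d^{(a)}$, $a\le k$, has modulus at least $c/4$.

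We use the sublevel estimate of Carbery et al. (1999, Sec. 2). If a real function satisfies $|\varphi^{(a)}|\ge b$ on an interval, with $a\ge1$, then $\{|\varphi|\le u\}$ has measure at most $C_a(u/b)^{1/a}$ there. Arcs with $a=0$ contribute nothing for small $u$. Hence $\{|d|\le u\}$ has measure at most $Cu^{1/k}$ for every $u>0$.

The increasing rearrangement of $|d|$ at $y$ is therefore at least $cy^k$, and
$$G_N(\Psi)\le r\int_0^\infty\log\Big(1+\frac{C}{Ny^{2k}}\Big)dy\le CN^{-1/(2k)}.\qquad\square$$

### B.2 Proof of Lem. B.2: VAR(1) lower bound

Lem. A.1(iii) at $x=0$ gives $\mathcal V_N\ge\phi_0^{2h}/(1+1/\epsilon)\ge c/N$. Lem. A.1(i) then gives the first term.

For the second term, compare $\phi_0$ with $\phi_0+\delta$. The joint laws of $(F_1,\dots,F_T,\Lambda,W,\varepsilon)$ have Kullback–Leibler divergence at most $CT\delta^2$. For some $c_1>0$, the event $\{|\Lambda_i^\top F_T|\ge c_1\}$ has probability at least $c_1$ under $\phi_0$. On that event the two estimands $\phi^h\Lambda_i^\top F_T$ differ by at least $2c\delta$.

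Choose $\delta$ to be a small multiple of $T^{-1/2}$, so that the total variation distance is at most $c_1/2$. The probabilities of an error of at least $c\delta$ under the two laws then sum to at least $c_1/2$. $\square$

## C Proof of Thm. 4.3: Consistency threshold

**Part (a).** Suppose $k(K)=\infty$. By compactness, there are $\Psi\in\mathcal E_K$ and $\zeta\in\mathbb T$ such that $\det\Psi(z)=\sum_ld_lz^l$ vanishes to infinite order at $\zeta$. Then $\sum_ld_l\zeta^ll^a=0$ for all integers $a\ge0$. So all derivatives of
$$\varphi(u)=\sum_{l\ge0}d_l\zeta^l\cos(u\sqrt l)$$
vanish at zero, as does $\varphi$ itself.

For $n\ge1$, put $x_n=\min\{l\ge1:g_l\ge2n/\alpha\}$. If $l\ge x_n$, regularity gives
$$g_l\ge(2n/\alpha)(l/x_n)^\alpha\ge2n\log(l/x_n).$$
Thus $l^{n/2}e^{-g_l/4}\le x_n^{n/2}$ for every $l\ge1$, and $\sum_ll^{n/2}\|\Psi_l\|\le Cx_n^{n/2}$. Expand the determinant and use $(l_1+\dots+l_r)^{n/2}\le r^{n/2}\sum_al_a^{n/2}$. This yields
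$$\|\varphi^{(n)}\|_\infty\le\sum_ll^{n/2}|d_l|\le C^{n+1}x_n^{n/2}.$$
By (5),
$$\sum_nx_n^{-1/2}\ge c\sum_n\sum_{l\ge x_n}l^{-3/2}=c\sum_ll^{-3/2}\lfloor\alpha g_l/2\rfloor=\infty.$$

The Denjoy–Carleman theorem (Hörmander, 1990, Thm. 1.3.8) states the following. Suppose $\|\varphi^{(n)}\|_\infty\le C^{n+1}L_n^n$, where $L_n$ is nondecreasing and $\sum1/L_n=\infty$. If $\varphi$ vanishes to infinite order at a point, then $\varphi\equiv0$.

It applies with $L_n=\sqrt{x_n}$. But the average of $\varphi$ over $[0,u]$ tends to $d_0=1$ as $u\to\infty$, a contradiction.

**Part (b).** For a finite positive measure $\mu$ on $[1/2,1)$, define
$$\psi_\mu(z)=\exp\Big\{-\int\frac{sz}{1-sz}\,d\mu(s)\Big\}.$$
This function is analytic and zero-free off $[1,2]$, has real Taylor coefficients, and equals one at zero. Taking real parts gives
$$\log|\psi_\mu(z)|^2=\int\Big(1+\frac{|sz|^2-1}{|1-sz|^2}\Big)d\mu(s).\tag{9}$$
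On $\mathbb T$, the integrand is $1-P_s$, where $P_s$ is the Poisson kernel with average one. Hence $\int_{\mathbb T}\log|\psi_\mu|^2=0$.

Apply Lem. C.1 below with $n_l=\lceil g_{hl}+4\log l\rceil$. For any $\nu$ of mass at most one, set $\psi=\psi_{\mu_0+\nu}$ and $\Psi(z)=\psi(z^h)I$. The coefficients satisfy $\psi_l^2\le Cw_{hl}l^{-4}$. Therefore $\Psi\in\mathcal W_{K_0-1}$ for some $K_0$ independent of $\nu$.

The process generated by $\Psi$ splits into $rh$ independent copies of the scalar process generated by $\psi$. Its $h$-step forecast consists of one-step forecasts of those copies. Lem. A.1(ii) thus gives
$$\mathcal V_N\ge I_N-\epsilon_N,\qquad I_N=\int_{\mathbb T}\log(|\psi|^2+\epsilon_N).\tag{10}$$

Suppose $\nu$ has an atom of mass at least $a$ at $s$. By (9), $-\log|\psi|^2\ge aP_s-2$ almost everywhere on $\mathbb T$. Hence
$$I_N=\int_{\mathbb T}\log(1+\epsilon_N/|\psi|^2)\ge\int_{\mathbb T}(aP_s-2+\log\epsilon_N)_+.$$
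As $s\uparrow1$, the mass of $P_s$ concentrates on arbitrarily short arcs, so the right side has lower limit at least $a$. Choose $s(a,N)$ to make it at least $a/2$. The bound $I_{N'}\ge a/2$ then holds for every $N'\le N$.

*Claim (i).* Since $\mathcal V_N$ is nonincreasing, it suffices to treat $N$ with $\epsilon_N\le1/4$. Let $\nu$ be the unit mass at $s(1,N)$. Then $\mathcal V_N\ge1/4$, and Lem. A.1(i) applies.

To obtain an autoregression, first replace $\psi(z)$ by $\psi(tz)$ with $t<1$ close to one. This decreases the weighted norm and changes $I_N$ arbitrarily little.

Next let $\pi_q$ be the Taylor polynomials of $1/\psi(tz)$. On $|z|\le t^{-1/2}$ they are eventually zero-free, and $1/\pi_q(z)\to\psi(tz)$ uniformly. Since $g_l=o(\sqrt l)$, Cauchy's estimates give convergence in the weighted norm as well. For large $q$, the sequence $I/\pi_q(z^h)$ is therefore a stable finite-order VAR in $\mathcal W_{K_0}$, and (10) gives $\mathcal V_N\ge1/5$.

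*Claim (ii).* By Lem. A.1(i), after rescaling $a_N$ it suffices to arrange $\mathcal V_N\ge a_N$. Choose $N_1<N_2<\cdots$ such that $a_N+\epsilon_N\le2^{-u-1}$ for $N\ge N_u$. Let $\nu$ put mass $2^{-u}$ at $s(2^{-u},N_{u+1})$ for each $u\ge1$. For $N_u\le N<N_{u+1}$, (10) gives $\mathcal V_N\ge2^{-u-1}-\epsilon_N\ge a_N$. $\square$

**Lemma C.1 (Uniform coefficient decay).** *Let $(n_l)$ be nondecreasing nonnegative integers with $\sum_ln_ll^{-3/2}<\infty$. There are a measure $\mu_0$ on $[1/2,1)$ of mass at most one and a constant $C$ with the following property. For every positive measure $\nu$ on $[1/2,1)$ of mass at most one, the coefficients of $\psi=\psi_{\mu_0+\nu}$ satisfy $|\psi_l|\le Ce^{-n_l/2}$.*

### C.1 Proof of Lem. C.1: Uniform coefficient decay

Put $\omega_l=12/\sqrt l$ and $\delta_l=8\omega_l$. Since $u^{-1/2}\le\sum_{l\ge u}l^{-3/2}$, the hypothesis implies $n_l=o(\sqrt l)$ and $\sum_u(n_u-n_{u-1})\delta_u<\infty$. Choose $l_0$ such that
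$$\omega_l\le\tfrac1{16}\ \text{ and }\ n_l\omega_l\le140\quad(l\ge l_0),\qquad 2\sum_{u>l_0}(n_u-n_{u-1})\delta_u\le1.$$

The measure $ds/s$ on $[1-\delta_u,1)$ has mass at most $2\delta_u$. Direct integration shows that it contributes the factor
$$b_u(z)=\frac{1-z}{1-(1-\delta_u)z}.$$
Let $\mu_0$ be the sum, over $u>l_0$, of $n_u-n_{u-1}$ copies of this measure.

We need two estimates. First, let $z=e^{y+\mathrm i\omega}$ with $0\le y\le1$ and $0<|\omega|\le\pi$. Then $|sz|^2-1\le7y$ and $|1-sz|\ge|\omega|/\pi$. By (9), every $\mu$ of mass at most two satisfies
$$\log|\psi_\mu(z)|\le1+70y/\omega^2.\tag{11}$$
Inside the unit disc, (9) gives $|\psi_\mu|\le e$. Second, the denominator of $b_u$ is $(1-z)+\delta_uz$, so
$$|b_u(z)|\le1/3\quad\text{if }|z|\ge1\text{ and }|1-z|\le\delta_u/4.\tag{12}$$

Fix $l>l_0$ and put $n=n_l-n_{l_0}$. Consider the contour $z=e^{y(\omega)+\mathrm i\omega}$, $|\omega|\le\pi$, where
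$$y(\omega)=\frac{n}{140}\min\{\omega^2,\omega_l^2\}.$$
We have $y\le\omega_l$, $|y'|\le2$ and $70y/\omega^2\le n/2$. The contour has uniformly bounded length and meets $[1,2]$ only at $z=1$. By (11), $\psi$ is bounded inside it. Shrinking the contour radially and using dominated convergence justifies
$$\psi_l=\frac1{2\pi\mathrm i}\oint\psi(z)z^{-l-1}\,dz.$$

We bound the integrand on the two parts of the contour.

- If $|\omega|\ge\omega_l$, then $ly=144n/140\ge n$. By (11), $|\psi(z)z^{-l-1}|\le e^{1-n/2}$.
- If $0<|\omega|<\omega_l$, then $|1-z|\le2\omega_l\le\delta_u/4$ for all $u\le l$. Exactly $n$ factors $b_u$, counted with multiplicity, have $l_0<u\le l$. Apply (12) to these and (11) to the remaining measure. This gives $|\psi(z)z^{-l-1}|\le3^{-n}e^{1+n/2}\le e^{1-n/2}$.

Hence $|\psi_l|\le Ce^{-(n_l-n_{l_0})/2}$ for $l>l_0$. For $l\le l_0$, use $|\psi_l|\le e$. No constant depends on $\nu$. $\square$

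## D Proof of Cor. 4.1: Three families of dynamics

(a) Suppose $\psi\in\mathcal E_K$ has a zero of order $k$ on $\mathbb T$. The function $\psi(\sqrt\kappa z)$ equals one at zero, has squared $H^2$ norm at most $1+K$, and has a zero of order $k$ at modulus $\kappa^{-1/2}$. Dividing by the corresponding Blaschke factor shows that $\kappa^k\le1+K$.

Conversely, $\psi(z)=\{(1-z)/(1-z/\kappa)\}^k$ has constant modulus $\kappa^{k/2}$ on $|z|=\sqrt\kappa$. Hence $\sum_{l\ge1}\kappa^l\psi_l^2=\kappa^k-1$.

(b) These weights are regular, and (5) holds exactly when $\alpha\ge1/2$.

(c) Here $\Psi(z)=(I-Az)^{-1}(I+Bz)$. It is Wold when $\rho(B)<1$, and it satisfies (4) with $\alpha=1$. The family with $\|A\|\le a$ and $\|B\|\le b$ is compact in $C^{r+1}(\mathbb T)$. Its determinants have zeros of order at most $r$, because $\det(I+Bz)$ is a nonzero polynomial of degree at most $r$. The upper bound follows as in Thm. 4.2(a), and Lem. B.2 gives the lower bound $c(1/N+1/T)$.

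Finally, take $A=aI$ and $B=-s\{I+(b-1)J\}$, which belong to the class for $0<s<1$. At $s=1$, the determinant vanishes to order $r$ at $z=1$, and $\Psi(1)$ has rank $r-1$. Choose an adjugate column $v(z)$ with $v(1)\ne0$. Since $\Psi^{[h]}=a^{h-1}\Psi^{[1]}$, we have
$$\Psi^{[h]}(1)v(1)=-a^{h-1}v(1)\ne0.$$
With $x=1-N^{-1/(2r)}$ and $v=v(x)$, the bound in Lem. A.1(iii) is at least $cN^{-1/(2r)}$ for large $N$. For fixed $N$, $x$ and $v$, that bound is continuous in $s$. Half of it therefore holds for some $s<1$, and Lem. A.1(i) completes the proof. $\square$
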